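\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\e}{\epsilon}

\begin{document}

\title{A Short Proof of the Bounds on\\ Information Leakage in Index Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the lower and upper bounds of
Liu \emph{et al.} on the rate at which an index code must leak information
to a guessing adversary. The setting is theirs: memoryless messages with a
general joint distribution, stochastic encoders, vanishing or zero error,
and a number of guesses at most the independence number of the relevant
confusion graph. One inequality, on shortening a list of guesses, supplies
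the guessing estimates in both directions, and a known covering argument
replaces fractional coloring. The proof gives explicit bounds at every
sequence length.
\end{abstract}

\section{Introduction}

In index coding \cite{BK,BBJK}, a single broadcast must deliver a different
message to each of several receivers, each of which already holds some of
the other messages. The same broadcast also informs anyone who overhears it.
Secure index coding \cite{DSC} asks that certain messages stay hidden from
such an adversary. Liu, Ong, Yeoh, Sadeghi, Kliewer, and Johnson \cite{Liu}
ask instead by what factor the broadcast raises the adversary's chance of
guessing the messages, a measure that goes back to \cite{Smith}. Their main
result \cite[Theorem~1]{Liu} bounds the optimal leakage rate on both sides
in terms of broadcast rates of the subproblem formed by the messages that
the adversary lacks.

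The converse in \cite{Liu} observes that the correctly decoded tuples form
independent sets in a confusion graph, and averages over all their subsets of
a given size. It then reaches the broadcast rate through a series of quoted
results: confusion graphs are vertex-transitive, the independence ratio of
such a graph determines its fractional chromatic number, and for confusion
graphs the fractional and ordinary chromatic numbers both grow at the
broadcast rate. The achievability proof analyzes the error and the leakage of
a composite of two optimal codes. The later converse in
\cite[Theorem~2]{Liu2} follows the same graph-theoretic route. It allows
non-sensitive messages, but is confined to uniform messages, one guess, and
zero error. We know of no other proof of the full theorem.

Our contribution is a proof organized around one fact: \emph{making a list of
guesses $r$ times longer multiplies the best probability of success by at most
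$r$}. After the broadcast, a list as long as the independence number succeeds
whenever the receivers do, and the converse becomes one chain of inequalities.
Before the broadcast, a list $M$ times longer is as good as a codeword with
$M$ values, and this gives achievability. The only other tool is a covering
by random translates, which is not ours. The covering bound appears in Alon
\emph{et al.} \cite{Alon}, building on Lov\'asz \cite{Lovasz}, and the direct
argument that we reproduce is the one used by Mazumdar \cite[Lemma~3]{Maz}.
Fractional coloring, subset counting, the reduction to deterministic encoders,
and the second optimal code are all dispensed with, and the proof quotes no
outside result.

Moreover, for uniform messages the equality of the vanishing-error and
zero-error broadcast rates \cite{LE}, which is invoked in \cite{Liu}, comes
out as a consequence. A short example also shows that the leakage rates can
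depend on the number of guesses, answering the question in
\cite[Remark~2]{Liu}.

\section{System Model and Problem Formulation}

\emph{Notation:} We write $[n]=\{1,\ldots,n\}$ and $x_S=(x_i,i\in S)$.
The message alphabet $\Xc$ has $q\ge2$ elements, and $\log$ is taken to
base $q$.\footnote{This normalization is implicit in \cite{Liu}. In another
base, the term $|Q|$ in \eqref{eq:van} and \eqref{eq:zero} reads
$|Q|\log q$.}

We use the model of \cite{Liu}. The messages
$X^t_{[n]}=(X_1^t,\ldots,X_n^t)$ consist of $t$ independent draws from a
distribution $P_{X_{[n]}}$ of full support on $\Xc^n$. Receiver $i$ holds
$X^t_{A_i}$, where $A_i\subseteq[n]\setminus\{i\}$, and wants $X_i^t$.
A code consists of a possibly stochastic encoder, which maps $X^t_{[n]}$ to a
codeword $Y$ in a finite set, and deterministic decoders $g_i$. It is
\emph{$\e$-valid} if, with probability at least $1-\e$, we have
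$g_i(Y,X^t_{A_i})=X^t_i$ for all $i$. Zero-error decoding is the case $\e=0$.

The adversary holds the messages in $P\subseteq[n]$ and targets those in
$Q=[n]\setminus P$. We take $Q\ne\emptyset$, since otherwise all rates and
bounds below are zero. The \emph{subproblem} induced by $Q$ retains the
messages and receivers in $Q$, with side information sets $A_i\cap Q$.
Let $M_t(\e)$ be the least number of codewords in an $\e$-valid code of length
$t$ for this subproblem. Its broadcast rates are
\[
\Rc(Q)=\lim_{\e\downarrow0}\lim_{t\to\infty}\frac{\log M_t(\e)}{t},
\quad
\rho(Q)=\lim_{t\to\infty}\frac{\log M_t(0)}{t}.
\]

The \emph{confusion graph} $\Gamma_t(Q)$ has as vertices the $N=q^{t|Q|}$
tuples $x_Q^t$. Two tuples are adjacent if, for some $i\in Q$, they agree on
$A_i\cap Q$ but not on $i$. Let $\alpha=\alpha(\Gamma_t(Q))$ be the largest
size of an independent set.

\textbf{Preliminaries on zero-error codes:}
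A large independent set yields a small code.

\begin{lemma}[cf.\ \cite{Alon,Maz}]\label{lem:cover}
$\alpha M_t(0)\le N(1+\ln N)$.
\end{lemma}

\begin{IEEEproof}
A cover of the vertices by $m$ independent sets gives a zero-error code with
$m$ codewords: the server names a set containing $x^t_Q$, and within that set
each receiver's side information determines its message. So $m=M_t(0)-1$
independent sets always miss a vertex.

Identify $\Xc$ with $\mathbb Z_q$. Translation preserves the positions where
two tuples agree, so translates of an independent set are independent. Draw
$m$ translates of a largest one, with independent uniform shifts. The expected
number of missed vertices satisfies
\[
1\le N(1-\alpha/N)^m\le Ne^{-\alpha m/N}.
\]
Hence $\alpha m\le N\ln N$. Adding $\alpha\le N$ gives the claim.
\end{IEEEproof}

\textbf{Leakage to a guessing adversary:}
With an observation $W$ and $k$ guesses, the best probability of success is
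\[
S_k(W)=\max_K\,\Pr\{X^t_Q\in K(W)\},
\]
where $K$ assigns to each value of $W$ a list of at most $k$ tuples.
The adversary has $c=c(t)$ guesses and, as in \cite{Liu}, we assume
$1\le c\le\alpha$. The leakage of a code is
\[
L=\log\frac{S_c(X^t_P,Y)}{S_c(X^t_P)}.
\]
Let $L_t(\e)$ be the infimum of $L$ over the $\e$-valid codes of length $t$,
with any number of codewords. The vanishing-error and zero-error leakage rates
are\footnote{Nothing below depends on the existence of the limits in $t$.
They may all be read as $\liminf$, or all as $\limsup$.}
\[
\Lc=\lim_{\e\downarrow0}\lim_{t\to\infty}\frac{L_t(\e)}{t},
\qquad
\lambda=\lim_{t\to\infty}\frac{L_t(0)}{t}.
\]

\begin{lemma}\label{lem:list}
$S_b(W)\le\frac ba\,S_a(W)$ for all integers $1\le a\le b$.
\end{lemma}

\begin{IEEEproof}
From each list $K(w)$ of size at most $b$, keep the $a$ entries that are most
probable given $W=w$, or all entries if there are fewer. They carry at least a
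fraction $a/b$ of the probability of the list.
\end{IEEEproof}

\section{Bounds on the Information Leakage}

\subsection{Leakage Under a General Message Distribution}

Put $p=\sum_{x_P}\max_{x_Q}P_{X_{[n]}}(x_P,x_Q)$. Inequalities
\eqref{eq:van} and \eqref{eq:zero} below are \cite[Theorem~1]{Liu}.

\begin{theorem}\label{thm:main}
Suppose that $1\le c(t)\le\alpha(\Gamma_t(Q))$ for all $t$. Then for every
$t$ and every $0\le\e<1$,
\begin{equation}\label{eq:finite}
\log\frac{(1-\e)M_t(0)}{p^tN(1+\ln N)}\le L_t(\e)\le\log M_t(\e).
\end{equation}
Consequently,
\begin{align}
\rho(Q)-|Q|+\log(1/p)&\le\Lc\le\Rc(Q),\label{eq:van}\\
\rho(Q)-|Q|+\log(1/p)&\le\lambda\le\rho(Q).\label{eq:zero}
\end{align}
\end{theorem}

Since $\log N=t|Q|$ and $\log(1+\ln N)=o(t)$, the rate bounds follow on
dividing \eqref{eq:finite} by $t$ and letting $t\to\infty$. We then let
$\e\downarrow0$ for \eqref{eq:van}, and we take $\e=0$ for \eqref{eq:zero}.
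It remains to prove \eqref{eq:finite}.

\begin{IEEEproof}[Proof of the lower bound in \eqref{eq:finite}]
Given an $\e$-valid code, let the adversary list, as in \cite{Liu}, the tuples
consistent with the decoders:
\[
K(x^t_P,y)=\{x^t_Q: g_i(y,x^t_{A_i})=x^t_i\text{ for all }i\in Q\}.
\]
Two entries that agree on $A_i\cap Q$ give $g_i$ the same input, so they agree
on $i$. The list is therefore independent and has at most $\alpha$ entries.
It contains $X^t_Q$ whenever decoding succeeds. Applying
Lemma~\ref{lem:list} to $c\le\alpha$ and then to $1\le c$, we obtain
\begin{align*}
1-\e\le S_\alpha(X^t_P,Y)&\le\frac{\alpha}{c}\,S_c(X^t_P,Y)\\
&=\frac{\alpha}{c}\,q^{L}S_c(X^t_P)\le\alpha\,q^{L}S_1(X^t_P).
\end{align*}
A single guess can be optimized separately in each of the $t$ independent
draws, so
\[
S_1(X^t_P)=\sum_{x^t_P}\prod_{j=1}^t\max_{x_Q}P_{X_{[n]}}(x_{P,j},x_Q)=p^t,
\]
where $x_{P,j}$ is the $j$th draw in $x^t_P$. Thus
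$q^L\ge(1-\e)/(\alpha p^t)$, and Lemma~\ref{lem:cover} gives the bound.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bound in \eqref{eq:finite}]
Let $Z$ be the codeword of an $\e$-valid code for the subproblem with
$M=M_t(\e)$ codewords, and broadcast $Y=(X^t_P,Z)$. This is $\e$-valid, because
receivers in $P$ read off their messages and receivers in $Q$ decode as in the
subproblem. An adversary who has not seen $Z$ can submit the union of its lists
for all $M$ values of $Z$. With Lemma~\ref{lem:list}, this gives
\[
S_c(X^t_P,Y)\le S_{cM}(X^t_P)\le M\,S_c(X^t_P),
\]
that is, $L\le\log M$.
\end{IEEEproof}

\begin{remark}
The last display is a list form of the familiar fact that an observation with
$M$ values leaks at most $\log M$; compare \cite{Smith,IWK} and
\cite[Lemma~4]{Liu3}. To shorten the broadcast, one may replace $X^t_P$ in $Y$
by a deterministic zero-error codeword for the subproblem induced by $P$, as is
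done in \cite{Liu}. The leakage is unchanged, since the adversary can compute
that codeword.
\end{remark}

The bounds in Theorem~\ref{thm:main} do not involve $c(t)$.
Lemma~\ref{lem:list} also lets us show that $\Lc$ and $\lambda$ themselves can
depend on it.

\begin{example}
Let $q=2$, $n=3$, $P=\emptyset$, $A_1=\emptyset$, $A_2=\{3\}$, and
$A_3=\{2\}$. The messages are independent, $X_1$ is uniform, and each of
$X_2,X_3$ equals $1$ with probability $0.01$.

The tuples $(0,z,z)$ with $z\in\{0,1\}^t$ form an independent set, so
$c(t)=2^t$ is admissible. Without seeing $Y$, the adversary can then list all
tuples $(z,0,0)$ and succeed with probability $0.99^{2t}$. Hence
\[
\Lc\le\lambda\le-2\log0.99<0.03\quad\text{for }c(t)=2^t.
\]

Now let $c(t)=1$. A blind guess succeeds with probability at most $2^{-t}$.
Since $H(X_2,X_3)<0.17$, there are typical sets $T_t$ of size at most $2^{t/5}$
that contain $(X^t_2,X^t_3)$ with probability $1-o(1)$
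\cite[Theorem~3.1.2]{CT}. For any $\e$-valid code, the list
$\{g_1(Y)\}\times T_t$ succeeds with probability at least $1-\e-o(1)$.
Lemma~\ref{lem:list} gives $S_1(Y)\ge(1-\e-o(1))2^{-t/5}$, and so
\[
\lambda\ge\Lc\ge4/5\quad\text{for }c(t)=1.
\]
\end{example}

\subsection{Leakage Under a Uniform Message Distribution}

For uniform messages the bounds meet, and we recover
\cite[Corollary~1]{Liu}.

\begin{corollary}
Under the assumption of Theorem~\ref{thm:main}, a uniform $P_{X_{[n]}}$ gives
$\Lc=\lambda=\Rc(Q)=\rho(Q)$.
\end{corollary}

\begin{IEEEproof}
Here $p=q^{-|Q|}$, so \eqref{eq:zero} gives $\lambda=\rho(Q)$. By
\eqref{eq:van} and $M_t(\e)\le M_t(0)$, we also have
$\rho(Q)\le\Lc\le\Rc(Q)\le\rho(Q)$.
\end{IEEEproof}

\begin{remark}
The identity $\Rc(Q)=\rho(Q)$ for uniform messages is due to Langberg and
Effros \cite{LE}. It was not assumed above, so the case $P=\emptyset$ reproves
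it for the present model.
\end{remark}

\end{document}
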